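# TRANSITIVE FAMILIES OF OPERATORS AND AN ITERATED LOGARITHM BOUND FOR CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the linear operator of a finite dimensional convex minimization problem range over a translate of a nonzero space of matrices. If the space is transitive, as are those of Toeplitz and of symmetric matrices, then at almost every operator a nonzero minimizer with a nonzero multiplier is unique, and both move by $O\big(t\sqrt{\log(1/t)\log\log\log(1/t)}\big)$ under perturbations of size $t$ within the family. Except for $1\times1$ matrices, this bound is attained by some problem. Without transitivity, no modulus of continuity serves for all problems.

## INTRODUCTION

**1.** Let $U$ and $V$ be proper lower semicontinuous convex functions on $X=\mathbb R^n$ and $Y=\mathbb R^m$. Given $p\in X$, $y\in Y$ and $A\in L(X,Y)$, consider the minimization of $U(x)+V(Ax+y)-\langle p,x\rangle$. A pair $z=(x,q)$ consists of a minimizer and a Lagrange multiplier exactly when

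$$(1)\qquad p\in\partial U(x)+A^*q,\qquad y\in-Ax+\partial V^*(q).$$

We call such pairs *solutions*. Aubin [1] proved that they depend on $(p,y,A)$ in a pseudo-Lipschitz way wherever a certain convex process, built from generalized second derivatives of $U$ and $V$, is surjective. Variations of the parameters enter his sensitivity formula only through the two vectors

$$(2)\qquad \delta p-\delta A^*q\in X,\qquad \delta y+\delta A\,x\in Y.$$

Suppose that we assume nothing about second derivatives, and accept an exceptional null set of parameters. If $A$ is fixed and $(p,y)$ is free, the solution map is maximal monotone, hence differentiable almost everywhere on its domain (Mignot [1]). If only $A$ moves, perhaps within a space of structured matrices, the vectors (2) are tied by $\langle\delta A^*q,x\rangle=\langle q,\delta A\,x\rangle$ and never fill $X\times Y$. Three questions arise.

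a) For which spaces of matrices is there a modulus of continuity that holds at almost every operator, whatever $U$ and $V$ are?

b) What is the best such modulus? Is it Lipschitz?

c) What remains of the marginal variations of the solution?

**2.** The answers come from taking the vectors (2) one at a time. Let $(p,y,A)$ be an affine function of $\theta\in\mathbb R^k$. Call a solution *controllable* if, as the increment of $\theta$ varies, the first vector fills $X$ and the second fills $Y$. For small $t>0$, put

$$(3)\qquad \Lambda(t):=\sqrt{\log(1/t)\,\log\log\log(1/t)}.$$

We prove that, for almost every $\theta_0$, a controllable solution $z_0$ is the only solution, and that for small $h$ solutions $z$ at $\theta_0+h$ exist and satisfy

$$(4)\qquad z=z_0+L(|h|)\,h+O(|h|),\qquad \|L(t)\|=O(\Lambda(t)).$$

Thus there is a matrix $L(t)$ of marginal variations at each scale $t$, determined up to a bounded error, but it may drift as $t\to0$. At almost every such point the drift affects both the minimizer and the multiplier, or neither.

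A space $\mathcal A$ of operators is *transitive* if $\mathcal Ax=Y$ for every $x\ne0$. Let $A$ range over a translate of $\mathcal A\neq\{0\}$, with $p$ and $y$ fixed. If $\mathcal A$ is transitive, (4) applies almost everywhere to solutions with $x\ne0$ and $q\ne0$, and $\Lambda$ cannot be improved when $n+m\ge3$. At almost every other operator admitting solutions, the solution map is pseudo-Lipschitz. If $\mathcal A$ is not transitive, there are problems whose unique solution is as rough as any prescribed continuous function.

**3.** Criteria for Lipschitz behavior at a given point go back to Robinson [2] and Aubin [1]. Recent ones are in Gfrerer and Outrata [1] and, for least squares, in Cui, Hoheisel, Nghia and Sun [1]. All require a nondegeneracy condition at that point.

The generic results known to us use free linear perturbations (Mignot [1], Drusvyatskiy and Lewis [1]) or additional structure. Ross and Witt Nyström [1] obtain differentiability of minimizers almost everywhere from joint semiconvexity and strong convexity in the decision variable. Rader [1] obtains it for demand functions that are Lipschitz in income. Generic uniqueness with respect to a matrix or a direction appears in Tibshirani [1] for the lasso, and in Ewald, Larman and Rogers [1] for convex bodies. We know of no earlier modulus for arbitrary $U$ and $V$ when only the operator moves.

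**4.** The proof rests on one inequality between saddle values. It shows that a certain linear function of the solution is a monotone vector field on the parameter space, up to a quadratic error. The divergence of a monotone field is a positive measure controlling the field (see Alberti and Ambrosio [1]). Here we get only an approximate martingale, and a preliminary Hölder estimate is needed to sum the errors.

The outcome is a pointwise Zygmund condition at almost every parameter. The passage from Zygmund's condition to the factor $\Lambda$ is due to Makarov [1] and Anderson and Pitt [1]. We use a localized form of their argument.

**5.** Section 1 proves generic uniqueness. Section 2 contains the estimates at a single scale, which Section 3 iterates. The main theorem is in Section 4. Sections 5 and 6 deal with spaces of operators. Numbering restarts in each section; (2.4) means formula (4) of Section 2.

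## 1. SADDLE POINTS AND GENERIC UNIQUENESS

Let $\theta\mapsto(p_\theta,y_\theta,A_\theta)$ be affine on $\mathbb R^k$, with linear part $h\mapsto(\delta p(h),\delta y(h),\delta A(h))$. Let $S(\theta)$ be the set of solutions. It is the set of saddle points on $\operatorname{Dom}U\times\operatorname{Dom}V^*$ of

$$\mathcal L_\theta(x,q):=U(x)-V^*(q)+\langle q,A_\theta x+y_\theta\rangle-\langle p_\theta,x\rangle .$$

Hence $S(\theta)$ is a product of two closed convex sets, on which $\mathcal L_\theta$ has a constant value $v(\theta)$. The graph of $S$ is closed. For these facts, and those on monotone maps, see Rockafellar and Wets [1].

**Definition 1.** A pair $(x,q)$ is *controllable* if $h\mapsto\delta p(h)-\delta A(h)^*q$ maps $\mathbb R^k$ onto $X$ and $h\mapsto\delta y(h)+\delta A(h)x$ maps $\mathbb R^k$ onto $Y$. ▲

Controllable pairs form an open set. Define $b(x,q)\in\mathbb R^k$ by

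$$\langle b(x,q),h\rangle:=\langle q,\delta A(h)x+\delta y(h)\rangle-\langle\delta p(h),x\rangle ,$$

so that $\mathcal L_{\theta+h}=\mathcal L_\theta+\langle b,h\rangle$. The map $b$ is affine in each variable. By transposition, $(x,q)$ is controllable if and only if $b(\cdot,q)$ and $b(x,\cdot)$ are injective.

For points $\omega=(\theta,x,q)$ and $\omega'=(\theta',x',q')$ of the graph of $S$, set

$$(1)\qquad \Psi(\omega,\omega'):=v(\theta')-v(\theta)-\langle b(x',q),\theta'-\theta\rangle .$$

Then

$$(2)\qquad \Psi(\omega,\omega')=\big[\mathcal L_{\theta'}(x',q')-\mathcal L_{\theta'}(x',q)\big]+\big[\mathcal L_\theta(x',q)-\mathcal L_\theta(x,q)\big]\ge0,$$

since both brackets are nonnegative. Consequently

$$(3)\qquad G(\omega,\omega'):=\Psi(\omega,\omega')+\Psi(\omega',\omega)=\langle b(x,q')-b(x',q),\theta'-\theta\rangle\ge0 .$$

**Proposition 1.** For almost every $\theta_0$, if $S(\theta_0)$ contains a controllable pair $z_0$, then $S(\theta_0)=\{z_0\}$. ▲

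*Proof.* For each closed ball $K\subset X\times Y$ with rational center and radius, the set $E_K:=\{\theta: S(\theta)\cap K\ne\emptyset\}$ is closed. Almost every $\theta_0$ is a density point of all the sets $E_K$ containing it. Fix such a $\theta_0$, with $z_0=(x_0,q_0)\in S(\theta_0)$ controllable.

Take $(x,q)\in S(\theta_0)$, $h\in\mathbb R^k$ and $K\ni z_0$. By density there are $t_j\downarrow0$, $h_j\to h$ and $(x_j,q_j)\in S(\theta_0+t_jh_j)\cap K$. By (3),
$$\langle b(x,q_j)-b(x_j,q),h_j\rangle\ge0 .$$
Let $j\to\infty$, then shrink $K$ to $z_0$. Since $h$ is arbitrary, $b(x,q_0)=b(x_0,q)$.

This identity holds for every solution, in particular for $(x,q_0)$ and $(x_0,q)$. So $b(x,q_0)=b(x_0,q_0)=b(x_0,q)$, and controllability gives $x=x_0$, $q=q_0$. ■

**Proposition 2.** Suppose that $S(\theta_0)=\{z_0\}$, and let $K$ be a closed ball of positive radius centered at $z_0$. Then $\emptyset\ne S(\theta)\subset K$ for $\theta$ near $\theta_0$. ▲

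*Proof.* The solutions are the zeros of the maximal monotone map
$$T_\theta(x,q):=(\partial U(x)+A_\theta^*q-p_\theta)\times(\partial V^*(q)-A_\theta x-y_\theta).$$
Let $N_K$ be the normal cone map of $K$. Since $z_0\in\operatorname{Dom}T_\theta\cap\operatorname{Int}K$, the map $T_\theta+N_K$ is maximal monotone. Its domain is bounded, so it has a zero.

For $\theta$ near $\theta_0$, no zero of $T_\theta+N_K$ lies on $\partial K$. Otherwise a passage to the limit gives $z\in\partial K$ and $s\ge0$ with $-s(z-z_0)\in T_{\theta_0}(z)$. Monotonicity forces $s=0$, contradicting uniqueness. Thus the convex set $S(\theta)$ meets $\operatorname{Int}K$ and misses $\partial K$. ■

## 2. ESTIMATES ON A CUBE

Let $\Theta$ be the set of $\theta$ for which $S(\theta)$ is a single controllable pair. In Sections 2 and 3 we fix $\theta_*\in\Theta$. By Proposition 1.2, it has an open neighborhood $W$ on which the values of $S$ are nonempty and lie in a compact set of controllable pairs. Constants $C$ depend only on $k$, $b$ and this compact set.

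By (1.2), $v$ is Lipschitz on $W$. The element $\bar z(\theta)=(\bar x(\theta),\bar q(\theta))$ of least norm in $S(\theta)$ is a Borel function of $\theta$. We put $\bar\omega(\theta):=(\theta,\bar z(\theta))$.

We write $Q(\theta,t)$ for the closed cube with center $\theta$, side $t$ and edges parallel to the axes. The cube $\lambda Q$ is concentric with $Q$, with side multiplied by $\lambda$. The *children* of $Q$ are the $2^k$ cubes obtained by bisection. The face of $Q$ on which the $i$-th coordinate is least is $Q^i$; it is a point if $k=1$. For a bounded Borel function $f$ and a cube $Q$ of side $\ell$, set

$$(1)\qquad \Delta_if(Q):=\frac1\ell\operatorname*{avg}_{\theta\in Q^i}\big(f(\theta+\ell e_i)-f(\theta)\big).$$

By telescoping, $\Delta_if(Q)$ is the mean of $\Delta_if$ over the children of $Q$.

**Definition 1.** The *oscillation* and the *divergence* on a cube $Q\subset W$ of side $\ell$ are
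$$\sigma(Q):=\operatorname{diam}S(Q),\qquad D(Q):=\frac1{\ell^2}\sum_{i=1}^k\operatorname*{avg}_{\theta\in Q^i}G\big(\bar\omega(\theta),\bar\omega(\theta+\ell e_i)\big)\ge0 .\quad ▲$$

Fix such a cube, and write $\sigma=\sigma(Q)$. To *freeze* $b$ at $(\hat x,\hat q)\in S(Q)$ is to introduce
$$\hat b:=b(\hat x,\hat q),\qquad R(x):=b(x,\hat q)-\hat b,\qquad P(q):=b(\hat x,q)-\hat b .$$
The maps $R$ and $P$ are linear in $x-\hat x$ and $q-\hat q$ respectively. They and suitable left inverses have norms at most $C$. For $(x,q),(x',q')\in S(Q)$,

$$(2)\qquad |b(x',q)-\hat b-R(x')-P(q)|\le C\sigma^2 .$$

The vector field $M(\theta):=P(\bar q(\theta))-R(\bar x(\theta))$ therefore satisfies $|M|\le C\sigma$ on $Q$, and

$$(3)\qquad \big|G(\bar\omega(\theta),\bar\omega(\theta'))-\langle M(\theta')-M(\theta),\theta'-\theta\rangle\big|\le C\sigma^2|\theta'-\theta| .$$

Hence, for every cube $Q'\subset Q$ of side $\ell'$,

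$$(4)\qquad \Big|D(Q')-\sum_i\Delta_iM_i(Q')\Big|\le C\sigma^2/\ell' .$$

By (2) again, the function

$$(5)\qquad \psi(\omega,\omega'):=v(\theta')-v(\theta)-\langle\hat b+R(x')+P(q),\theta'-\theta\rangle$$

differs from $\Psi$ by at most $C\ell\sigma^2$ when $\theta,\theta'\in Q$.

**Proposition 1.** For all $\omega,\omega'$ in the graph of $S$ with $\theta,\theta'\in\frac12Q$,
$$\Psi(\omega,\omega')\le C\big(\ell^2D(Q)+\ell\,\sigma(Q)^2\big).\quad ▲$$

We first prove a lemma which turns a mean bound into a uniform one.

**Lemma 1.** Let $\omega\mapsto\theta_\omega$ map a set $\Gamma$ onto a cube $Q$, with right inverse $\bar\omega$. For $\omega\in\Gamma$, let $f_\omega$ and $g_\omega$ be affine functions on $\mathbb R^k$, whose coefficients are bounded and Borel along $\bar\omega$. Suppose that
$$\psi(\omega,\omega'):=f_\omega(\theta_{\omega'})+g_{\omega'}(\theta_\omega)$$
satisfies $\psi\ge-\eta$ and $\psi(\omega,\omega)=0$. Let $I$ be the average of $|\psi(\bar\omega(\theta),\bar\omega(\theta'))|$ over $Q\times Q$. Then
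$$|\psi(\omega,\omega')|\le C(I+\eta)\qquad\text{when }\theta_\omega,\theta_{\omega'}\in\tfrac12Q,$$
where $C$ depends only on $k$. ▲

*Proof.* We may assume that $Q$ has side $1$. Let $\|\cdot\|$ be the uniform norm on $Q$, and $\Pi$ the orthogonal projection of $L^2(Q)$ onto affine functions. Then $\|\Pi u\|\le C\operatorname{avg}|u|$.

Let $J(t,\cdot)$ be the projection of $\theta'\mapsto g_{\bar\omega(\theta')}(t)$. The function $J$ is affine in each variable. Add $J(\theta_\omega,\cdot)$ to $f_\omega$ and subtract $J(\cdot,\theta_\omega)$ from $g_\omega$. This leaves $\psi$ unchanged, and now $f_\omega=\Pi\,\psi(\omega,\bar\omega(\cdot))$.

It follows that $\operatorname{avg}_\theta\|f_{\bar\omega(\theta)}\|\le CI$. By subtraction, $|g_{\bar\omega(\theta')}(\theta)|$ has average at most $CI$ on $Q\times Q$. Since norms on affine functions are equivalent, $\operatorname{avg}_{\theta'}\|g_{\bar\omega(\theta')}\|\le CI$.

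For every $\omega\in\Gamma$ and $\theta'\in Q$ we have $f_\omega(\theta')\ge-\eta-\|g_{\bar\omega(\theta')}\|$. Averaging over $\theta'\in Q(t,1/4)$ gives
$$f_\omega(t)\ge-\kappa\quad\text{for }t\in\tfrac34Q,\qquad\text{with }\kappa=C(I+\eta).$$
The same holds for $g_\omega$. As $f_\omega(\theta_\omega)+g_\omega(\theta_\omega)=0$, both terms are at most $\kappa$ if $\theta_\omega\in\frac12Q$.

In that case the affine function $f_\omega+\kappa$ is nonnegative on $Q(\theta_\omega,1/4)$ and at most $2\kappa$ at the center. So it is at most $4\kappa$ on this cube, and $\|f_\omega\|\le C\kappa$. Likewise $\|g_\omega\|\le C\kappa$. ■

*Proof of Proposition 1.* The function (5) has the form required in Lemma 1, with $\eta=C\ell\sigma^2$ and
$$f_\omega(t)=-v(\theta)-\langle\hat b+P(q),t-\theta\rangle,\qquad g_{\omega'}(t)=v(\theta')-\langle R(x'),\theta'-t\rangle .$$
It remains to bound $I$. Let $c$ be the center of $Q$. Since $\Psi\ge0$ and its average is half that of $G$, formula (3) gives
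$$I\le\operatorname*{avg}_{\theta\in Q}\langle M(\theta),\theta-c\rangle+C\ell\sigma^2 .$$
Let $\theta$ lie on the segment from $a\in Q^i$ to $a+\ell e_i$. By (3) and $G\ge0$,
$$0\le M_i(\theta)-M_i(a)+C\sigma^2\le M_i(a+\ell e_i)-M_i(a)+2C\sigma^2 .$$
Since $\theta_i-c_i$ has mean zero on the segment, the mean of $M_i(\theta)(\theta_i-c_i)$ there is at most $\ell$ times the last expression. Average over $a$, sum over $i$ and use (4). We obtain $I\le\ell^2D(Q)+C\ell\sigma^2$. ■

Next we show that $\Psi$ controls the distance from $S$ to an affine map. For $Q(\theta_0,t)\subset W$, put $\sigma(\theta_0,t):=\sigma(Q(\theta_0,t))$ and

$$(6)\qquad \gamma(\theta_0,t):=\frac1t\sup\{\Psi(\omega,\omega'):\theta,\theta'\in Q(\theta_0,t)\}+\sigma(\theta_0,t)^2 .$$

**Proposition 2.** Freeze $b$ at $z_0\in S(\theta_0)$. For $h,h'\in Q(0,t)$, $(x,q)\in S(\theta_0+h)$ and $(x',q')\in S(\theta_0+h')$,

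$$(7)\qquad |\langle R(x'),h\rangle-\langle P(q),h'\rangle|\le Ct\,\gamma(\theta_0,t).$$

Moreover, there is a linear map $L$ such that

$$(8)\qquad |z-z_0-Lh|\le C\gamma(\theta_0,t)\quad\text{for all }h\in Q(0,t),\ z\in S(\theta_0+h).\quad ▲$$

*Proof.* Let $\omega,\omega',\omega_0$ be the three points of the graph. Formula (5) gives
$$\psi(\omega,\omega')-\psi(\omega,\omega_0)-\psi(\omega_0,\omega')=\langle R(x'),h\rangle-\langle P(q),h'\rangle ,$$
which proves (7).

Taking $\omega=\bar\omega(\theta_0+te_i/2)$ in (7) shows that the $i$-th coordinate of $R(x')$ is within $C\gamma$ of a fixed linear function of $h'$. Applying a left inverse of $R$, we get the same for $x'-x_0$. Exchanging the roles of $\omega$ and $\omega'$ treats $q-q_0$. ■

## 3. ESTIMATES AT ALMOST EVERY PARAMETER

By (2.4), the divergences on nested dyadic cubes form a martingale up to errors of order $\sigma^2/\ell$. To sum these errors we need a Hölder exponent greater than $1/2$.

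**Proposition 1.** For almost every $\theta$ in a neighborhood of $\theta_*$, $\sigma(\theta,t)=O(t^{2/3})$ as $t\to0$. ▲

*Proof.* a) Let $Q=Q(c,\ell)\subset W$ and $\sigma=\sigma(Q)$. Let $\rho=2^{-N}$, with $N\ge2$ an integer. We claim that

$$(1)\qquad \operatorname*{avg}_{\theta\in\frac12Q}\sigma(\theta,\rho\ell)\le C(N\rho\,\sigma+\sigma^2),$$

with $C$ independent of $N$.

Freeze $b$ at a point of $S(Q)$. For $\theta\in\frac12Q$ and $t\le\ell/2$, the cube $Q(\theta,t)$ lies in $Q$. Consider two translates of $\frac12Q$ inside $Q$ that differ by $te_i$. The averages of $M_i$ on them differ by at most $C\sigma t/\ell$, because $|M|\le C\sigma$. By Fubini's theorem and (2.4),

$$(2)\qquad \operatorname*{avg}_{\theta\in\frac12Q}D(Q(\theta,t))\le C(\sigma/\ell+\sigma^2/t).$$

Put $t_j=2^{-j}\ell$ for $2\le j\le N$. By Propositions 2.1 and 2.2, for each $\theta\in\frac12Q$ there are linear maps $L_j$ such that
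$$|z-\bar z(\theta)-L_jh|\le\varepsilon_j(\theta):=C\big(t_jD(Q(\theta,2t_j))+\sigma^2\big)$$
for $h\in Q(0,t_j)$ and $z\in S(\theta+h)$. These inequalities imply
$$\|L_2\|\le C(\sigma+\varepsilon_2)/\ell,\qquad \|L_{j+1}-L_j\|\le C(\varepsilon_j+\varepsilon_{j+1})/t_j .$$
Hence
$$\sigma(\theta,\rho\ell)\le C\rho\ell\Big(\frac\sigma\ell+\sum_{j=2}^N\frac{\varepsilon_j(\theta)}{t_j}\Big).$$
By (2), the average of $\varepsilon_j/t_j$ is at most $C(\sigma/\ell+\sigma^2/t_j)$. This proves (1).

b) With the constant $C$ of (1), fix $N$ so that $CN\rho\le\frac12\rho^{3/4}$. By Proposition 1.2, we can choose $\ell_0$ with $Q(\theta_*,3\ell_0)\subset W$ and $C\sigma(\theta_*,3\ell_0)\le\frac12\rho^{3/4}$.

Put $\ell_j=\rho^j\ell_0$ and $K_j=Q(\theta_*,\ell_0+\ell_j)$. For $c\in K_j$, inequality (1) gives
$$\operatorname*{avg}_{\theta\in Q(c,\ell_j/2)}\sigma(\theta,\ell_{j+1})\le\rho^{3/4}\sigma(c,\ell_j).$$
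The functions $\sigma(\cdot,t)$ are upper semicontinuous, so we may integrate over $c\in K_j$. Since $Q(\theta,\ell_j/2)\subset K_j$ for $\theta\in K_{j+1}$, we get
$$\int_{K_{j+1}}\sigma(\theta,\ell_{j+1})\,d\theta\le\rho^{3/4}\int_{K_j}\sigma(\theta,\ell_j)\,d\theta .$$
Therefore $\sum_j\ell_j^{-2/3}\sigma(\theta,\ell_j)$ is integrable on $Q(\theta_*,\ell_0)$, and so finite almost everywhere there. As $\sigma(\theta,\cdot)$ is nondecreasing, the proposition follows. ■

We now use a theorem of Robbins and Siegmund [1]: *if $Z_j,\beta_j\ge0$ are integrable and adapted to a filtration $(\mathcal F_j)$, and $E(Z_{j+1}\mid\mathcal F_j)\le Z_j+\beta_j$, then $Z_j$ has a finite limit almost surely on the event $\sum\beta_j<\infty$.*

**Proposition 2.** For almost every $\theta$ in a neighborhood of $\theta_*$, $\gamma(\theta,t)=O(t)$ as $t\to0$. ▲

*Proof.* For $a\in\{0,\frac13,\frac23\}^k$, translate the dyadic grid by $a$. Discard the null set of points on the boundary of a cube of one of these grids. Let $Q^a_j(\theta)$ be the cube of side $2^{-j}$ of the translated grid that contains $\theta$.

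By (2.4) and the mean value property of $\Delta_i$, the mean of $D$ over the children of a cube $Q\subset W$ of side $\ell$ is at most $D(Q)+C\sigma(Q)^2/\ell$. On each grid cube contained in $W$, with normalized Lebesgue measure, the quoted theorem thus applies to
$$Z_j=D(Q_j^a(\theta)),\qquad\beta_j=C\,2^j\sigma(Q_j^a(\theta))^2 .$$
By Proposition 1, $\beta_j=O(2^{-j/3})$ for almost every $\theta$ near $\theta_*$. So for almost every such $\theta$, all $3^k$ sequences $D(Q_j^a(\theta))$ are bounded.

For each $j$ there is an $a$ with $\theta\in\frac13Q_j^a(\theta)$, since $2^ja_i$ runs through $0,\frac13,\frac23$ modulo $1$. Then $Q(\theta,2^{-j}/6)\subset\frac12Q_j^a(\theta)$. By Proposition 2.1, $\Psi=O(4^{-j})$ over this cube. Together with $\sigma(\theta,t)^2=O(t^{4/3})$, this gives the result. ■

## 4. THE ITERATED LOGARITHM THEOREM

**Theorem 1.** Let $U$ and $V$ be proper lower semicontinuous convex functions, and let $(p,y,A)$ depend affinely on $\theta\in\mathbb R^k$. For almost every $\theta_0$, the following holds whenever $S(\theta_0)$ contains a controllable pair $z_0$.

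i) $S(\theta_0)=\{z_0\}$, and $S(\theta)\ne\emptyset$ for $\theta$ near $\theta_0$.

ii) There are a constant $c$ and linear maps $L(t)$, depending on $\theta_0$, such that for small $t>0$,
$$\|L(t)\|\le c\,\Lambda(t),\qquad |z-z_0-L(t)h|\le c\,t\quad\text{for }|h|\le t,\ z\in S(\theta_0+h).$$

In particular, $|z-z_0|=O\big(|h|\,\Lambda(|h|)\big)$ uniformly for $z\in S(\theta_0+h)$. ▲

The remaining ingredient is a local form of the law of the iterated logarithm for Zygmund functions.

**Lemma 1.** Let $f$ be a bounded Borel function on $\mathbb R^k$. Almost every $\theta$ has the following property. If there are vectors $g(t)$ such that
$$f(\theta+h)-f(\theta)-\langle g(t),h\rangle=O(t)\quad\text{uniformly for }h\in Q(0,t),$$
then $|g(t)|=O(\Lambda(t))$. ▲

*Proof.* Work on a unit dyadic cube and fix $i$. With $Q_j(\theta)$ the dyadic cube of side $2^{-j}$ containing $\theta$, the sequence $Z_j(\theta):=\Delta_if(Q_j(\theta))$ is a martingale. Let $d_j(\theta)$ be the largest value of $|\Delta_if(Q')-Z_j(\theta)|$ over the children $Q'$ of $Q_j(\theta)$. It depends only on $Q_j(\theta)$.

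For an integer $K$, stop the martingale at the first $j$ with $d_j>K$. The stopped martingale $Z^K$ has increments bounded by $K$. The Azuma–Hoeffding inequality gives
$$\operatorname{Prob}\Big(\max_{l\le j}|Z_l^K-Z_0|\ge s\Big)\le2e^{-s^2/(2jK^2)} .$$
Take $s=2K\sqrt{j\log\log j}$ and let $j$ run through large powers of $2$. By the Borel–Cantelli lemma, $Z^K_j=O(\sqrt{j\log\log j})$ almost everywhere. Discard the exceptional sets for all $K$ and $i$.

Now suppose that the vectors $g(t)$ exist at $\theta$, and let $2^{1-j}\le t<2^{2-j}$. Then $Q_j(\theta)\subset Q(\theta,t)$. Hence $\Delta_if=g_i(t)+O(1)$ on $Q_j(\theta)$ and on each of its children. So $d_j(\theta)$ is bounded, and $Z(\theta)=Z^K(\theta)$ for some $K$. Thus $g_i(t)=O(\sqrt{j\log\log j})=O(\Lambda(t))$. ■

*Proof of Theorem 1.* Part i) follows from Propositions 1.1 and 1.2. It remains to prove ii) almost everywhere on $\Theta$. This set is covered by countably many of the neighborhoods of Proposition 3.2. In each of them, (2.8) on $Q(\theta_0,2t)$ provides $L(t)$ with error $O(t)$ for almost every $\theta_0$. Lemma 1, applied to the coordinates of $\bar z$ extended by zero outside $W$, bounds $L(t)$. ■

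We call $S$ *differentiable* at $\theta_0\in\Theta$ if $z=z_0+Lh+o(|h|)$ for a fixed linear map $L$. Here and below, estimates are uniform over $z=(x,q)\in S(\theta_0+h)$.

**Corollary 1.** For almost every $\theta_0\in\Theta$, the following are equivalent:

a) $x-x_0=O(|h|)$;

b) $q-q_0=O(|h|)$;

c) $S$ is differentiable at $\theta_0$.

They hold almost everywhere on $\Theta$ if $U$ is strongly convex, or if $V$ is finite with Lipschitz gradient. ▲

*Proof.* We may assume that $\gamma(\theta_0,t)=O(t)$. If a) holds, then (2.7) with $h'=te_i/2$ gives $P(q)=O(t)$, which is b). The converse is symmetric, and c) implies both.

Where a) and b) hold, the functions $\bar z$ and $\operatorname{diam}S(\cdot)$ are pointwise Lipschitz. By Stepanov's theorem (Federer [1], 3.1.9), they are differentiable at almost all such points. The second has a minimum there, so its derivative vanishes. This gives c).

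If $U$ is strongly convex, (1.2) bounds $|x-x_0|^2$ by a multiple of $\Psi(\omega_0,\omega)=O(|h|^2)$. If $\nabla V$ is Lipschitz, then $V^*$ is strongly convex, and $\Psi(\omega,\omega_0)$ bounds $|q-q_0|^2$ in the same way. ■

## 5. TRANSITIVE SPACES OF OPERATORS

From now on $p$ and $y$ are fixed. Absorbing them into $U$ and $V$, we take $p=0$ and $y=0$. The operator ranges over $\mathcal E:=A_1+\mathcal A$, where $\mathcal A$ is a nonzero subspace of $L(X,Y)$. We write $S(A)$ for the solution set, and use Lebesgue measure on $\mathcal E$. The optimality conditions are invariant under the duality

$$(1)\qquad (U,V,A,x,q)\longmapsto(V^*,U^*,-A^*,q,x).$$

The space $\mathcal A$ is transitive if and only if there are no nonzero $x$ and $q$ with $\langle q,\mathcal Ax\rangle=0$. Equivalently, $\mathcal A^*q=X$ for all $q\ne0$. So transitivity is preserved by (1).

**Theorem 1.**

a) If $\mathcal A$ is transitive, then for all $U$ and $V$ and almost every $A_0\in\mathcal E$, the conclusions of Theorem 4.1 hold for any $(x_0,q_0)\in S(A_0)$ with $x_0\ne0$ and $q_0\ne0$.

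b) If $\mathcal A$ is transitive and $n+m\ge3$, there are $U$, $V$ and a nonempty open set $\mathcal O\subset\mathcal E$, carrying solutions $z(A)$ with both components nonzero, such that
$$\limsup_{A\to A_0}\frac{|z(A)-z(A_0)|}{\|A-A_0\|\,\Lambda(\|A-A_0\|)}>0\quad\text{for almost every }A_0\in\mathcal O .$$
If $m\ge2$, then $V$ can be chosen finite with $\alpha$-Hölder gradient, for any given $\alpha\in\,]0,1[$.

c) If $\mathcal A$ is not transitive, there is a nonconstant affine function $t$ on $\mathcal E$ with the following property. For every continuous $\phi:[1,2]\to[0,1]$, there are $U$ and $V$ such that, whenever $1<t(A)<2$, the solution is unique, both its components are nonzero, and one of its coordinates in a fixed basis equals $\phi(t(A))$. ▲

For any modulus of continuity, some continuous function violates it at every point. So c) rules out a modulus valid for all problems. Part b) also shows that the Lipschitz gradient in Corollary 4.1 cannot be replaced by a Hölder one.

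The proof of b) uses the Weierstrass function $f(t):=\sum_{j\ge1}2^{-j}\sin 2^jt$. If $2^{-N-1}<h\le2^{-N}$ and $|s|\le h$, Taylor's formula for the first $N$ terms gives, uniformly in $t$,

$$(2)\qquad f(t+s)=f(t)+s\sum_{j=1}^N\cos2^jt+O(h).$$

By Weiss [1], $\limsup_N\sum_{j\le N}\cos(2^jt)/\sqrt{N\log\log N}=1$ for almost every $t$. Therefore

$$(3)\qquad \limsup_{h\downarrow0}\frac{|f(t+h)-f(t)|}{h\,\Lambda(h)}>0\quad\text{for almost every }t .$$

**Lemma 1.** Let $0<\alpha<1$. For small $\varepsilon>0$, put
$$r:=1+\varepsilon f,\qquad a(t):=r(t)\,(1,t),\qquad w(t):=(1+t)\,r(t)\,(-t,1).$$
There is a finite convex function $V_0$ on $\mathbb R^2$, with $\alpha$-Hölder gradient, such that $\nabla V_0(a(t))=w(t)$ for $t\in[0,1]$. ▲

*Proof.* Let $t\neq t'$ lie in $[0,1]$, and put $h=|t'-t|$. Expand $r$ by (2), noting that $N^2h^2=O(h)$. The terms linear in $\sum\cos 2^jt$ agree on the two sides below, and we get
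$$\int_t^{t'}r(s)^2ds=(t'-t)\,r(t)r(t')+O(\varepsilon h^2).$$
Put $u(t):=\int_0^t(1+s)r(s)^2ds$. Since $\langle w(t),a(t')\rangle=(1+t)(t'-t)r(t)r(t')$, we find for small $\varepsilon$ that

$$(4)\qquad u(t')-u(t)-\langle w(t),a(t')\rangle=\int_t^{t'}(s-t)\,r(s)^2ds+O(\varepsilon h^2)\ge h^2/4 .$$

Let $\beta=1+1/\alpha>2$. By (2), $w$ is Hölder with exponent $2/\beta$. Choose $c>0$ so that $c|w(t)-w(t')|^\beta\le h^2/4$ for all $t,t'$, and set
$$\Phi(q):=\max_{0\le s\le1}\big\{\langle a(s),q\rangle-u(s)+c\,|q-w(s)|^\beta\big\},\qquad V_0:=\Phi^* .$$
This is a conjugate form of the extension formula of Azagra, Le Gruyer and Mudarra [1]. By (4), the maximum at $q=w(t)$ is attained at $s=t$. Hence $a(t)\in\partial\Phi(w(t))$, that is, $w(t)\in\partial V_0(a(t))$.

Clarkson's inequality, applied to each term of the maximum, gives
$$\Phi\Big(\frac{q+q'}2\Big)\le\frac{\Phi(q)+\Phi(q')}2-c\,\Big|\frac{q-q'}2\Big|^\beta .$$
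So subgradients $\xi,\xi'$ at $q,q'$ satisfy $\langle\xi-\xi',q-q'\rangle\ge4c\,2^{-\beta}|q-q'|^\beta$. As $\Phi$ grows superlinearly, $V_0$ is finite. Its subdifferential is therefore single-valued and Hölder with exponent $1/(\beta-1)=\alpha$. ■

*Proof of Theorem 1.* a) Transitivity makes every pair with $x\ne0$ and $q\ne0$ controllable.

b) By (1), we may assume that $m\ge2$. Let $U$ be the indicator of the line $\mathbb Re_1$, and let $V$ be $V_0$ applied to the first two coordinates. Write $(a_1,a_2)$ for the first two coordinates of $Ae_1$. By transitivity, $A\mapsto(a_1,a_2)$ maps $\mathcal E$ onto $\mathbb R^2$.

Let $\mathcal O:=\{A\in\mathcal E:0<a_2<a_1\}$ and $t:=a_2/a_1$. The pair
$$x=\frac{r(t)}{a_1}\,e_1,\qquad q=(w(t),0,\dots,0)$$
is a solution, because $q=\nabla V(Ax)$ and $\langle A^*q,e_1\rangle=0$. Take $H\in\mathcal A$ with $He_1=e_2$. Along $A_0+sH$, the number $a_1$ is constant and $t$ increases by $s/a_1$. The claim follows from (3), since the submersion $t$ pulls null sets back to null sets.

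c) Take nonzero $x_0,q_0$ with $\langle q_0,\mathcal Ax_0\rangle=0$. If $\mathcal A^*q_0=\{0\}$, we may choose $x_0$ with $\mathcal Ax_0\ne\{0\}$ and apply (1). So we can assume that $\langle q_0,\mathcal Ax_1\rangle\ne\{0\}$ for some $x_1$, which is necessarily independent of $x_0$. Put $t(A):=-\langle q_0,(A-A_1)x_1\rangle$.

Given $\phi$, define for $u\ge0$
$$\chi_0(u):=\min\Big(1,\ \inf\big\{\tfrac12(\tau-\tau')^2:|\phi(\tau)-\phi(\tau')|\ge u\big\}\Big),\qquad\chi(u):=\int_0^u\chi_0 .$$
The function $\chi_0$ is nondecreasing, and positive for $u>0$ by uniform continuity. So $\chi$ is convex and increasing. Since $\chi\le\chi_0$ on $[0,1]$, we have $\chi(|\phi(\tau)-\phi(\tau')|)\le\frac12(\tau-\tau')^2$. Hence the convex function
$$U_0(s,u):=\max_{1\le\tau\le2}\big\{\tau s-\tfrac12\tau^2+\chi(|u-\phi(\tau)|)\big\}$$
satisfies $U_0(t,\phi(t))=t^2/2$ for $t\in[1,2]$.

Let $1<t<2$. Taking $\tau=t$ gives $U_0(s,u)-ts\ge-t^2/2$, strictly if $u\ne\phi(t)$. Taking $\tau$ near $t$ shows that the inequality is also strict if $s\ne t$. Thus $(t,\phi(t))$ is the only minimizer of $U_0(s,u)-ts$.

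Finally, let $V:=\langle q_0,\cdot\rangle$. Let $U(x):=U_0(s,u)-\langle q_0,A_1x\rangle$ for $x=sx_1+ux_0$, and $U:=+\infty$ off this plane. On the plane, $U(x)+V(Ax)=U_0(s,u)-t(A)s$. So the only solution is $\big(t(A)x_1+\phi(t(A))x_0,\ q_0\big)$. ■

**Example 1.** Toeplitz matrices form a transitive space of dimension $n+m-1$, because a product of nonzero Laurent polynomials is nonzero. Consider the minimization of $U(x)+\frac12|Ax+y|^2$, with any proper lower semicontinuous convex $U$ and any fixed $y$. For almost every Toeplitz matrix, a nonzero minimizer with nonzero residual is unique, and is differentiable with respect to the entries of the matrix (Corollary 4.1).

**Example 2.** Symmetric matrices form a transitive space, since $\langle q,(qx^T+xq^T)x\rangle>0$ for nonzero $x,q$. So do the left multiplications of the complex numbers, quaternions and octonions, where $n$ parameters suffice for $2n$ unknowns. Diagonal and circulant matrices of order at least $2$ do not, and fall under c).

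**Remark.** Monotonicity alone does not yield Theorem 4.1. For *any* positive function $r$, the curves of Lemma 1 satisfy
$$\langle a(t)-a(t'),w(t)-w(t')\rangle=r(t)r(t')(t-t')^2\ge0 .$$
So they lie in the graph of a maximal monotone map. If such maps were allowed in place of $\partial V$, the construction in b) would admit an arbitrary positive $r$.

## 6. SOLUTIONS WITH A VANISHING COMPONENT

We keep the setting of Section 5, with $\mathcal A$ transitive, and treat the operators left out by Theorem 5.1 a). Uniqueness can fail on open sets here, as $U=V=0$ shows.

**Proposition 1.** For almost every $A_0\in\mathcal E$, if $S(A_0)$ has no element with both components nonzero, then $S$ is pseudo-Lipschitz around $(A_0,z_0)$ for every $z_0\in S(A_0)$. That is,
$$d(z,S(A'))\le c\,\|A-A'\|$$
for some $c$, all $A,A'\in\mathcal E$ near $A_0$, and all $z\in S(A)$ near $z_0$. ▲

Part ii) of the next lemma is a stability estimate of the type proved by Robinson [1].

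**Lemma 1.** Let $K\subset X$ and $H\subset Y$ be nonempty closed convex sets, and put $N(A):=\{q\in H:-A^*q\in K\}$.

i) For almost every $A_0\in\mathcal E$, if $N(A_0)$ contains a nonzero vector, then $0\in\operatorname{Int}(K+A_0^*H)$.

ii) If this interiority condition holds at $A_0$, it holds nearby. Moreover, for some $c$, all $A,A'$ near $A_0$ and all $q\in N(A)$,
$$d(q,N(A'))\le c\,\|A-A'\|\,|q|\,(1+|q|).\quad ▲$$

*Proof.* i) Let $0\ne q\in N(A_0)$, and suppose that the condition fails. There is $x\ne0$ with $\langle x,\xi+A_0^*\eta\rangle\le0$ for all $\xi\in K$ and $\eta\in H$. Then $x$ is normal to $K$ at $-A_0^*q$, and $A_0x$ is normal to $H$ at $q$. So all the pairs $(sx,q)$, $s>0$, solve the problem whose data are the support functions of $K$ and $H$. By Proposition 1.1, $A_0$ lies in a null set.

ii) Choose finitely many points of $K+A_0^*H$ whose convex hull is a neighborhood of $0$. They provide $\rho>0$ such that, for $A'$ near $A_0$, every vector of norm at most $\rho$ has the form $\xi+A'^*\eta$, with $\xi\in K$ and $\eta$ in a fixed bounded subset of $H$.

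Let $e:=(A'-A)^*q$. If $e=0$, then $q\in N(A')$. Otherwise write $-\rho e/|e|=\xi+A'^*\eta$, and put $s:=|e|/(|e|+\rho)$ and $q':=(1-s)q+s\eta$. Then
$$-A'^*q'=(1-s)(-A^*q)+s\xi\in K .$$
So $q'\in N(A')$, and $|q'-q|\le|e|\,|\eta-q|/\rho$. ■

*Proof of Proposition 1.* Assume that $S(A_0)\neq\emptyset$. It is a product, so one of its factors is $\{0\}$. By (5.1), we may suppose that this is the first. With $K=\partial U(0)$ and $H=\partial V(0)$, we have $S(A_0)=\{0\}\times N(A_0)$.

a) Suppose that $N(A_0)\ne\{0\}$. Outside a null set, Lemma 1 gives $0\in\operatorname{Int}(K+A^*H)$ for $A$ near $A_0$. Since $K+A^*H\subset\partial(U+V\circ A)(0)$, the origin is then the only minimizer. Thus $S(A)=\{0\}\times N(A)$, and ii) concludes.

b) Suppose that $N(A_0)=\{0\}$. Then $0\in K$ and $0\in H$, so $(0,0)$ is a solution for every $A$. We show that, outside a null set, it is the only one for $A$ near $A_0$. By duality, it suffices to show that $N(A)=\{0\}$ near $A_0$.

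If not, there are $A_j\to A_0$ and $q_j\in N(A_j)$ with $0<|q_j|\le1$. A cluster point $q$ of $q_j/|q_j|$ lies in the tangent cone $T_H(0)$, and $-A_0^*q\in T_K(0)$. By i) applied to these two cones, $T_K(0)+A_0^*T_H(0)=X$ unless $A_0$ lies in a null set. The tangent cone to the convex set $K+A_0^*H$ at $0$ is then $X$, so $0$ is an interior point. Now ii) gives
$$|q_j|=d(q_j,N(A_0))\le2c\,\|A_j-A_0\|\,|q_j| ,$$
which is impossible for large $j$. ■

## REFERENCES

Alberti, G. and L. Ambrosio
[1] A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230 (1999): 259–316.

Anderson, J.M. and L.D. Pitt
[1] Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$. Proc. London Math. Soc. 59 (1989): 558–592.

Aubin, J.-P.
[1] Lipschitz behavior of solutions to convex minimization problems. IIASA WP-81-76 (1981); Math. Oper. Res. 9 (1984): 87–111.

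Azagra, D., E. Le Gruyer and C. Mudarra
[1] Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. 274 (2018): 3003–3032.

Cui, Y., T. Hoheisel, T.T.A. Nghia and D. Sun
[1] Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates. arXiv:2409.13118.

Drusvyatskiy, D. and A.S. Lewis
[1] Generic nondegeneracy in convex optimization. arXiv:1005.1082.

Ewald, G., D.G. Larman and C.A. Rogers
[1] The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17 (1970): 1–20.

Federer, H.
[1] Geometric Measure Theory. Springer (1969).

Gfrerer, H. and J.V. Outrata
[1] Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

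Makarov, N.G.
[1] On the distortion of boundary sets under conformal mappings. Proc. London Math. Soc. 51 (1985): 369–384.

Mignot, F.
[1] Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976): 130–185.

Rader, T.
[1] Nice demand functions. Econometrica 41 (1973): 913–935.

Robbins, H. and D. Siegmund
[1] A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics. Academic Press (1971): 233–257.

Robinson, S.M.
[1] Stability theory for systems of inequalities, Part I: Linear systems. SIAM J. Numer. Anal. 12 (1975): 754–769.
[2] Strongly regular generalized equations. Math. Oper. Res. 5 (1980): 43–62.

Rockafellar, R.T. and R.J-B Wets
[1] Variational Analysis. Springer (1998).

Ross, J. and D. Witt Nyström
[1] Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402.

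Tibshirani, R.J.
[1] The lasso problem and uniqueness. Electron. J. Stat. 7 (2013): 1456–1490.

Weiss, M.
[1] The law of the iterated logarithm for lacunary trigonometric series. Trans. Amer. Math. Soc. 91 (1959): 444–469.
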